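# What the Center of a Sampled Signum Swarm Tracks in Distributed Time-Varying Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahili, Ren and Ghapani proposed a signum algorithm intended to make the center of a swarm track the minimizer of a sum of time-varying local costs. We ask what the center tracks when the algorithm is run digitally and the sampling period tends to zero. For any number of agents on a line and generic costs, we prove that sampling selects a single sliding motion from the continuum allowed in continuous time. This motion is in general not optimal, and raising the gain does not remove the error. We bound the error independently of the gain, prove that a high-gain limit exists, and estimate it by a random spanning tree. In this limit, three agents minimize a weighted sum of their costs, each weight being the probability that the agent is the middle vertex of the tree. A star minimizes the cost of its hub alone. On every other tree, no fixed weighted sum is minimized.

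## I. Introduction

Swarm tracking algorithms often combine a potential, which prevents collisions and loss of connectivity, with a signum term, which rejects bounded inputs [3]. In [1], this design is applied to distributed optimization with time-varying costs; see also [2, Sec. V]. For single integrators, it is asserted that the center of the swarm tracks the team minimizer. The proof sums the closed-loop equations and cancels the interaction terms. However, each agent takes the sign of its *total* potential force, and these signs need not cancel: the forces $(2,-1,-1)$ sum to zero while their signs do not.

The motion of the center therefore remains to be determined, and the continuous-time equation does not determine it. The formation lies on an intersection of switching surfaces, where Filippov solutions [4] need not be unique. In [5], drifting Filippov solutions are found for the related consensus protocol. In [6], blending and hysteresis are used to select a sliding motion on an intersection. Sampling, or equivalently the explicit Euler method, is studied in [7] and [8] for two switching surfaces, mainly numerically, and the selected velocity is observed in [8] to vary erratically. We know of no earlier theorem identifying the sampling limit for this swarm or for the consensus protocol with unequal inputs.

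Our starting point is that, on the scale of one sampling step, the swarm plays a parallel chip-firing game [9] in which the local costs continually add and remove chips. In [10], the undriven game on the complete graph is analyzed through monotonicity and rotation numbers. In [11], the undriven game on any unweighted graph is shown to have period two in a middle range of chip counts. In our setting, this says that a swarm with unit weights and no inputs generically oscillates without drifting. Tracking requires the drift of the driven, weighted game. To find it we use the monotonicity idea of [10], the energy of Goles and Olivos [12], and a comparison argument modeled on the least action principle for sandpiles [13].

Section II collects the tools. Section III identifies the sampling limit at a fixed gain, and Section IV treats high gain. Section V gives examples and discusses the scope of the results.

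## II. Notations and Preliminaries

Let $N\ge3$. For $z\in\mathbb R^N$ and a set $A$ of indices, write $\bar z$ for the mean, $\operatorname{osc}z=\max_i z_i-\min_i z_i$, and $z(A)=\sum_{i\in A}z_i$. The vectors $\mathbf 1_A$, $\mathbf 1_i$ and $\mathbf 1$ are the indicators of $A$, $\{i\}$ and all indices. Vector inequalities and $\operatorname{sgn}$ are componentwise, with $\operatorname{sgn}0=0$. The constant $C$ may change from line to line.

Let $G$ be a connected graph on $\{1,\dots,N\}$ with weights $w_e>0$ and Laplacian $L$. For an arbitrarily oriented edge $e=(i,j)$, put $\partial_e=\mathbf 1_i-\mathbf 1_j$ and $\Delta_ez=z_i-z_j$. For a subgraph $H$, let $H[A]$ be its restriction to $A$ and $w_H(A)$ the weight of its edges leaving $A$. Let $\kappa(H)$ be the sum, over the spanning trees of $H$, of the product of their weights. The random spanning tree $\mathcal T$ of $G$ is drawn with probability proportional to this product. Finally, define the zonotope
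$$Z(H)=\Big\{\sum_{e\in H}\theta_ew_e\partial_e:\ |\theta_e|\le1\Big\}\subset\mathbf 1^\perp .$$

A vector $\epsilon$ is *nonresonant* if $1,\epsilon_1-\epsilon_N,\dots,\epsilon_{N-1}-\epsilon_N$ are linearly independent over $\mathbb Q$.

**Lemma II.1** (Kronecker–Weyl [14]). *Let $\epsilon$ be nonresonant and $q\in\{1,2\}$. The sequence $k\epsilon$ is dense in the torus $\mathbb R^N/(q\mathbb Z^N+\mathbb R\mathbf 1)$. For a closed subset $B$ of this torus, the fraction of $k<K$ with $a+k\epsilon\in B$ is at most the Haar measure of $B$ plus $o(1)$, uniformly in $a$.*

**Lemma II.2** ([15], [16] and the matrix-tree theorem). *Let $H$ be a spanning subgraph of $G$.*

1. *$Z(H)=\{y\in\mathbf 1^\perp: y(A)\ge-w_H(A)\text{ for all }A\}$. It has full dimension exactly when $H$ is connected. Its facets then correspond to the nonempty proper sets $A$ with $H[A]$ and $H[A^c]$ connected.*
2. *Normalize volume so that $\mathbb Z^N\cap\mathbf 1^\perp$ has covolume one. Then $L\mathbb Z^N$ has covolume $\kappa(G)$. The face $y(A)=-w_H(A)$, translated along a vector $q\in\mathbf 1^\perp$, sweeps the volume $2^{N-2}\kappa(H[A])\kappa(H[A^c])|q(A)|$.*

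## III. Sampled Swarm Tracking with a Fixed Gain

Consider agents $\dot x_i=u_i$ with $x_i\in\mathbb R$. As in [1], let $\nabla f_i(x_i,t)=\sigma x_i+g_i(t)$, with $\sigma>0$ and $g_i\in C^1$. The local minimizers are $r_i=-g_i/\sigma$, and the team minimizer is $x^*=\bar r$. With $W(x)=\sum_{i<j}V_{ij}(|x_i-x_j|)$, the algorithm of [1] is
$$u=\phi-\alpha\nabla W(x)-\beta\operatorname{sgn}\nabla W(x),\qquad \phi_i=-\tau(x_i-r_i)+\dot r_i, \tag{1}$$
where $\alpha\ge0$ and $\beta,\tau>0$. Let $x^h$ be the trajectory obtained when (1) is evaluated at the times $kh$ and held between them.

**Assumption III.1.** The initial state lies in a component $\Omega$ of a set $\{W<W_0\}$, and $\operatorname{osc}x$ is bounded on $\Omega$. The function $W$ is $C^2$ near $\overline\Omega$. Its critical points in $\overline\Omega$ are the translates of one formation $p$, with $\bar p=0$. The stiffnesses $w_{ij}=V_{ij}''(|p_i-p_j|)$ are nonnegative, and the positive ones form a connected graph $G$.

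Thus $\nabla^2W(p)=L$. The assumption holds, for example, if all agents start within the sensing radius $R$ of each other and the $C^2$ potentials have $V_{ij}''>0$ and blow up at $0$ and $R$. Define
$$b(t)=\tau(r(t)-p)+\dot r(t),\qquad\text{so that}\qquad \phi=b-\tau(x-p),\quad \dot x^*=-\tau x^*+\bar b. \tag{2}$$

In the variable $\xi=(x-p)/(h\beta)$, with $\epsilon=b/\beta$ frozen, the sampled system will be approximated by
$$\xi_{k+1}=S(\xi_k)+\epsilon,\qquad S(\xi)=\xi-\operatorname{sg}(L\xi). \tag{3}$$
Here $\operatorname{sg}$ is the sign with the convention $\operatorname{sg}0=1$. Note that $S$ commutes with translations along $\mathbf 1$. Call two vectors *congruent* if their difference lies in $2\mathbb Z^N$.

**Lemma III.2.** *The map $S$ preserves congruence. On congruent vectors it preserves order and does not increase the $\infty$-distance. If $\operatorname{osc}\epsilon\le\theta<2$, then $\operatorname{osc}\xi_k$ is bounded in terms of $G$, $\theta$ and a bound on $\operatorname{osc}\xi_0$.*

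*Proof.* The map adds $\pm1$ to each coordinate, so it preserves congruence. Let $\xi\le\xi'$ be congruent. If $\xi'_i\ge\xi_i+2$, then clearly $S(\xi)_i\le S(\xi')_i$. If $\xi'_i=\xi_i$, then $(L\xi')_i\le(L\xi)_i$, with the same conclusion. Applying this to $\xi\le\xi'+\|\xi-\xi'\|_\infty\mathbf 1$ gives the distance bound.

For $Q_k=\frac12\xi_k^TL\xi_k$, the fact that $L\xi_k\perp\mathbf 1$ gives
$$Q_{k+1}\le Q_k-(1-\theta/2)\|L\xi_k\|_1+C .$$
Since $\|L\xi_k\|_1\ge\sqrt{2\lambda_2(L)Q_k}$, the sequence $Q_k$ is bounded. ∎

**Lemma III.3.** *There is a continuous function $F$ on $\{\operatorname{osc}\epsilon<2\}$ with the following properties.*

1. *If $\xi_0$ is bounded and uniformly distributed modulo $2\mathbb Z^N$, then $|\mathbb E\bar\xi_K-KF(\epsilon)|\le C$ for all $K$, uniformly for $\operatorname{osc}\epsilon\le\theta<2$.*
2. *Fix $M$ and a nonresonant $\epsilon$. Consider sequences with $\operatorname{osc}\xi_k\le M$ and $\xi_{k+1}=\xi_k+\epsilon-s_k$, where $s_k\in\{-1,0,1\}^N$ agrees with $\operatorname{sgn}L\xi_k$ wherever the latter is nonzero. Then $(\bar\xi_K-\bar\xi_0)/K\to F(\epsilon)$, uniformly over such sequences of length $K$.*

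*Proof.* By Lemma III.2, it suffices in part 1 to take $\xi_0$ uniform on $[0,2)^N$. Put $\Phi_K=\mathbb E\bar\xi_K$. Since $\xi_K$ is congruent to $\xi_0+K\epsilon+K\mathbf 1$, its residue $\zeta\in[0,2)^N$ is again uniform. Moreover, $\xi_K$ is within a bounded distance of $\zeta+2j\mathbf 1$, where $2j$ is an even integer nearest to $\bar\xi_K$. Comparing the orbits of these two points gives
$$|\Phi_{K+K'}-\Phi_K-\Phi_{K'}|\le C.$$
By Fekete's lemma, $F=\lim\Phi_K/K$ exists and $|\Phi_K-KF|\le C$. For each $\epsilon$, almost surely no coordinate of any $L\xi_k$ vanishes. Hence $\Phi_K$ is continuous in $\epsilon$ by dominated convergence, and so is $F$.

For part 2, call $k$ a *$\delta$-tie* if $\min_i|(L\xi_k)_i|\le\delta$. The set of such points with $\operatorname{osc}\xi\le M$ projects to a closed set of measure $O(\delta)$ in the torus with $q=1$. Since $\xi_k\in\xi_0+k\epsilon+\mathbb Z^N$, Lemma II.1 bounds the fraction of $\delta$-ties by $O(\delta)+o(1)$, uniformly.

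First take two orbits $\xi,\xi'$ of (3). By density, there are $k_0$, bounded in terms of $\delta$, a number $c$, and a vector $\eta$ with $\|\eta\|_\infty\le\delta$, such that
$$\zeta_k=\xi'_{k_0+k}+c\mathbf 1+\eta$$
is congruent to $\xi_k$ at $k=0$, and hence for all $k$. Changing $c$ by an even integer makes $\|\zeta_0-\xi_0\|_\infty\le C$. The sequence $\zeta$ obeys (3) except at $C\delta$-ties of $\xi'$, where the error is at most $2$. Lemma III.2 gives
$$\|\zeta_K-\xi_K\|_\infty\le (O(\delta)+o(1))K.$$
As $\delta$ is arbitrary, the mean velocities of the two orbits differ by $o(1)$, uniformly. Averaging over $\xi'_0$ identifies their limit as $F(\epsilon)$.

For a general sequence, cut time into blocks of a large fixed length. All but a fraction $o(1)$ of the blocks contain no $0$-tie and are therefore orbits of (3). Let $K$, and then the block length, tend to infinity. ∎

**Theorem III.4.** *Suppose that Assumption III.1 holds, that $\sup_{x\in\Omega,\,t\ge0}\operatorname{osc}\phi<2\beta$, and that $b(t)/\beta$ is nonresonant for almost every $t$. Let*
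$$\dot c_\beta=-\tau c_\beta+\beta F\big(b(t)/\beta\big),\qquad c_\beta(0)=\bar x(0). \tag{4}$$
*Then $x^h$ stays in $\Omega$ for all small $h$, and*
$$\limsup_{h\to0}\|x^h(t)-p-c_\beta(t)\mathbf 1\|_\infty\le Ce^{-\tau t}\qquad(t\ge0).$$
*If $x(0)$ is a translate of $p$, this holds with $C=0$.*

*Proof.* Since $\nabla W\perp\mathbf 1$, the gain condition gives $\nabla W^Tu\le-\gamma\|\nabla W\|_1$ at sampling times, for some $\gamma>0$. Also, $\operatorname{osc}u$ is bounded. Thus, for $0\le s\le h$,
$$W(x^h(kh+s))\le W(x^h(kh))-\gamma s\|\nabla W(x^h(kh))\|_1+Cs^2 .$$
Compactness modulo translations and nondegeneracy at $p$ give $\|\nabla W\|_1\ge\gamma'\sqrt{W-W(p)}$ on $\overline\Omega$, with $\gamma'>0$. So $\Omega$ is invariant for small $h$. Furthermore, $\sqrt{W-W(p)}$ drops by a fixed multiple of $h$ at each step until it is $O(h)$, and it then stays $O(h)$.

Consequently $\xi_k=(x^h(kh)-p)/(h\beta)$ satisfies $\operatorname{osc}\xi_k\le M$ after a time $t_0$, with $M$ and $t_0$ independent of $h$. If the swarm starts in formation, $t_0=0$. After $t_0$, modulo $\mathbb R\mathbf 1$,
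$$\xi_{k+1}=\xi_k+b(kh)/\beta-s_k+O(h),\qquad s_k=\operatorname{sgn}(L\xi_k+o(1)).$$

Put $\mu^h(t)=\bar s_{\lfloor t/h\rfloor}$ and $\mu(t)=\bar b(t)/\beta-F(b(t)/\beta)$. Fix a nonresonant time $t>t_0$. As $h\to0$, every limit point of the $K$ steps following $t$ is, modulo $\mathbb R\mathbf 1$, a sequence covered by Lemma III.3(2). Therefore
$$\lim_{K\to\infty}\limsup_{h\to0}\Big|\frac1K\sum_{j<K}\mu^h(t+jh)-\mu(t)\Big|=0 .$$
For fixed $K$, replacing $\mu^h$ by this moving average changes its integral against a continuous function on a bounded interval by $o(1)$. Fatou's lemma and dominated convergence now show that $\mu^h\to\mu$ weakly on bounded subintervals of $[t_0,\infty)$.

Finally, averaging (1) over the agents gives
$$\bar x^h(t)=e^{-\tau t}\bar x(0)+\int_0^te^{-\tau(t-s)}\big(\bar b(s)-\beta\mu^h(s)\big)\,ds+o(1).$$
The part of the integral after $t_0$ converges to the corresponding part of the solution of (4). The part before $t_0$ differs from it by at most $Ce^{-\tau t}$. ∎

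**Remark III.5.** By Fubini's theorem, the nonresonance hypothesis holds after adding almost any constant vector to $r$, simultaneously for any countable set of gains.

**Remark III.6.** At the formation, the Filippov set of $\operatorname{sgn}\nabla W$ is $\{s\in[-1,1]^N:|\sum_i s_i|\le N-2\}$. For large $\beta$, the continuous-time equation thus allows every common velocity within $\beta(N-2)/N$ of $\bar\phi$. Theorem III.4 selects one of them. By (2), the tracking error is driven by $\beta F(b/\beta)-\bar b$, which we study next.

## IV. Sampled Swarm Tracking with a High Gain

When $\epsilon$ is small, an orbit of (3) oscillates with period two, apart from occasional slips. We record the slips by $n\in\mathbb Z^N$ and the accumulated input by $a\in\mathbb R^N$, and set
$$X_k(a,n)_i=a_i+n_i+\tfrac12(-1)^{n_i+k}.$$
This vector is nondecreasing in $n$ and congruent to $a+(k+\frac12)\mathbf 1$.

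Let $G_n$ be the spanning subgraph formed by the edges with $\Delta_en$ odd. With $y=L(a+n)$, define
$$U(a,n)=(a+n)^TL(a+n)-\sum_{e\in G_n}w_e,\qquad \ell_i^\pm(a,n)=y_i\pm w_{G_n}(\{i\}).$$
These depend on $n$ only modulo $\mathbb Z\mathbf 1$. Direct expansion gives
$$U(a,n+\mathbf 1_A)-U(a,n)=2\big(y(A)+w_{G_n}(A)\big),\qquad U(a,n\pm\mathbf 1_i)-U(a,n)=\pm2\ell_i^\pm(a,n). \tag{5}$$

Fix $b\in\mathbb R^N$ and let $a(t)=a_0+tb$, with $a_0$ uniform on $[0,2)^N$. For a nonempty proper set $A$, put
$$J(A)=-\frac{\kappa(G[A])\,\kappa(G[A^c])}{\kappa(G)}\,(Lb)(A).$$
Equivalently, $J(A)$ is the expectation of the variable that equals $b_j-b_i$ when a single edge $(i,j)$ of $\mathcal T$ joins $A\ni i$ to $A^c\ni j$, and equals zero otherwise. In particular, $J(A^c)=-J(A)$.

**Lemma IV.1.** *Almost surely, the minimizer of $U(a(t),\cdot)$ is unique modulo $\mathbb Z\mathbf 1$, except at isolated times. At each such time it changes by one or two steps $n\to n+\mathbf 1_A$ with the same $A$, each of which lowers $U$ just after that time. The number of steps in $[0,T]$ is bounded uniformly in $a_0$ and locally uniformly in $b$. The expected number of steps with a given $A$ is $TJ(A)^+$.*

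*Proof.* We first show that $n$ is a minimizer exactly when $y\in Z(G_n)$. Necessity follows from (5) and Lemma II.2. Conversely, let $y=\sum_{e\in G_n}\theta_ew_e\partial_e$ with $|\theta_e|\le1$. Let $z\in\mathbb Z^N$ and $z_e=\Delta_ez$, and let $\chi$ be the indicator of the odd integers. Then
$$U(a,n+z)-U(a,n)=\sum_{e\in G_n}w_e\big(2\theta_ez_e+z_e^2+\chi(z_e)\big)+\sum_{e\notin G_n}w_e\big(z_e^2-\chi(z_e)\big),$$
and every term is nonnegative.

The convex cells $C_n=\{a:L(a+n)\in Z(G_n)\}$ therefore cover $\mathbb R^N$. They are locally finite, because $\operatorname{osc}(a+n)\le C$ on $C_n$. In the interior of a cell the minimizer is unique, since $U(a,n)-U(a,n')$ is affine and nonconstant in $a$ unless $n-n'\in\mathbb Z\mathbf 1$. Almost surely, the line $a(t)$ avoids faces of codimension at least two and meets facets transversally. It leaves each cell at most once, which bounds the number of changes.

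Call $\{a\in C_n:y(A)=-w_{G_n}(A)\}$ the *wall* $(n,A)$ when $G_n[A]$ and $G_n[A^c]$ are connected. The line leaves a full-dimensional cell through a wall $(n,A)$ with $(Lb)(A)<0$. There $n'=n+\mathbf 1_A$ is also a minimizer, by (5). If $G_{n'}$ is connected, the line enters $C_{n'}$. Otherwise $G_{n'}$ has no edge leaving $A$, so the crossing point also lies on the wall $(n',A)$. The line then enters the cell of $n+2\mathbf 1_A$, whose graph is $G_n$. Conversely, a wall $(n',A)$ with $G_{n'}$ disconnected arises in this way from $n'-\mathbf 1_A$. Steps thus correspond exactly to crossings of walls $(n,A)$ with $(Lb)(A)<0$.

In the coordinate $La$, the walls are periodic under $2L\mathbb Z^N$, and $La_0$ is uniform modulo this lattice. By Lemma II.2, the expected number of crossings for a given $A$ is
$$\frac{T\,|(Lb)(A)|}{2^{N-1}\kappa(G)}\sum_{n\in\mathbb Z^N/(2\mathbb Z^N+\mathbb Z\mathbf 1)}2^{N-2}\kappa(G_n[A])\,\kappa(G_n[A^c]).$$
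A spanning forest with two components has four proper two-colorings, so it lies in $G_n$ for exactly two classes $n$. The expression therefore equals $T|J(A)|$. ∎

The orbit follows local rather than global minimizers of $U$, and we now describe how. Call $n$ *upper* at $a$ if all $\ell_i^+>0$, *lower* if all $\ell_i^-<0$, and *stable* if both hold. A *move* is a change of $n$ by $\pm\mathbf 1_i$ that strictly lowers $U$. By (5), it is downward when $\ell_i^->0$ and upward when $\ell_i^+<0$. The following facts and their mirror images hold.

**(P1)** A downward move takes an upper state to an upper state.

**(P2)** Let $n\le\hat n$. An upward move of $n$ preserves this inequality if $\hat n$ is upper. A downward move of $\hat n$ preserves it if $n$ is lower.

**(P3)** If $n$ is upper, then $S(X_k(a,n))\le X_{k+1}(a,n')$, where $n'$ is either $n$ or the result of one downward move.

Indeed, $\ell_i^+(a,n-\mathbf 1_i)=\ell_i^-(a,n)$, and $\ell_i^\pm$ is nonincreasing in $n_j$ for $j\ne i$. This gives (P1), and it excludes the moves in (P2) at coordinates where $n_i=\hat n_i$. For (P3), note that $(LX_k)_i$ equals $\ell_i^+$ when $n_i+k$ is even and $\ell_i^-$ otherwise. Coordinates of the first kind go down by one, and the others go up by at most one. If $\ell_i^->0$, coordinate $i$ goes down in either case, to $X_{k+1}(a,n-\mathbf 1_i)_i$.

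Since $N\ge3$, any two rows of $L$ are independent. So, almost surely, the affine functions $t\mapsto\ell_i^\pm(a(t),n)$ are nonzero at $t=0$, and two of them with different indices $i$ have no common zero. We write "at $t^+$" for "at all times slightly larger than $t$". It follows that a state that is upper just before some $\ell_i^-$ crosses zero upward at time $t$ is still upper at $t^+$, because $\ell_i^+\ge\ell_i^-$.

Define the *descent process* $n(t)$ as follows. Start at the minimizer of $U(a_0,\cdot)$ with $n_1=0$. Whenever the state ceases to be stable, make moves at $t^+$, smallest index first, until it is stable again. This terminates because sublevel sets of $U(a(t),\cdot)$ are finite modulo $\mathbb Z\mathbf 1$. By (P1) and the preceding paragraph, the moves in one update all have the same direction. Updates are isolated, since each state is stable on an interval of times and stability bounds $\operatorname{osc}(a+n)$.

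An *upper barrier* is a right-continuous step function $\hat n(t)$, with $\hat n(0)=n(0)$, that is upper at every $t^+$. Each of its jumps must be either an increase or a sequence of downward moves from an upper state. By (P2),
$$n(t)\le\hat n(t)\quad\text{for all }t. \tag{6}$$
To see this at a jump time, perform first any increase of $\hat n$, then the moves of $n$, and then any moves of $\hat n$. Lower barriers are defined symmetrically.

The minimizers of Lemma IV.1 give an upper barrier $n^\uparrow$, which adds $\mathbf 1_A$ at each step. They also give a lower barrier $n^\downarrow$, which subtracts $\mathbf 1_{A^c}$ instead.

**Lemma IV.2.** *The limit $F_\infty(b)=\lim_{\beta\to\infty}\beta F(b/\beta)$ exists and is continuous in $b$. For every $j$,*
$$F_\infty(b)=b_j+\lim_{T\to\infty}\mathbb E\,n_j(T)/T. \tag{7}$$

*Proof.* Let $\beta\to\infty$ along any sequence, and put $a_k=a(k/\beta)$. Almost surely, no sampling time $k/\beta$ is a jump time. Run (3) with $\epsilon=b/\beta$ from $\xi_0=X_0(a_0,n(0))$, which is bounded and uniform modulo $2\mathbb Z^N$. Lemma III.2 and (P3) give, by induction,
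$$X_k\big(a_k,n^\downarrow(k/\beta)\big)\le\xi_k\le X_k\big(a_k,n^\uparrow(k/\beta)\big). \tag{8}$$

Fix $T$ and a generic $a_0$. While $n$ is stable, (P3) and its mirror image preserve the identity $\xi_k=X_k(a_k,n)$. Suppose that an update takes $n$ to $n'$ by $q$ downward moves, and let $k$ be the next sample. For large $\beta$, these moves remain valid and $n'$ remains stable during the next $q$ samples. Then (P3) gives $\xi_{k+q}\le X_{k+q}(a_{k+q},n')$. Comparison with the stable state $n'\le n$ gives the reverse inequality. Upward updates are symmetric.

Hence $\xi_K=X_K(a_K,n(T))$ for $K=\lfloor\beta T\rfloor$ and all large $\beta$. By (8), dominated convergence applies. Lemma III.3(1) then shows that all limit points of $T\beta F(b/\beta)$ lie within $C$ of $Tb_j+\mathbb En_j(T)$, where $C$ is independent of $T$ and $b$. Dividing by $T$ proves existence and (7), with convergence uniform in $b$.

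Finally, $n(T)$ is determined by the initial signs and the order of the zeros of finitely many functions $\ell_i^\pm(a(t),n)$. Two of these with the same index differ by a constant independent of $b$. So, at each $b$, the state $n(T)$ is almost surely locally constant in $b$. Thus $\mathbb En_j(T)$ is continuous, and so is $F_\infty$. ∎

Let $\mathcal T^\circ$ be the tree $\mathcal T$ with its leaves deleted, and define
$$\pi_i=\mathbb E\Big[\mathbb 1\{i\in\mathcal T^\circ\}\big(1-\tfrac12\deg_{\mathcal T^\circ}i\big)\Big].$$
These numbers sum to one.

**Theorem IV.3.** *For every connected weighted graph, every $b$, and every $\beta>\frac12\operatorname{osc}b$,*
$$|\beta F(b/\beta)-\bar b|\le\mathbb E\sum_{e\in\mathcal T}|\Delta_eb|\le(N-1)\operatorname{osc}b. \tag{9}$$
*Moreover,*
$$\Big|F_\infty(b)-\sum_i\pi_ib_i\Big|\le\frac12\,\mathbb E\sum_{e\in\mathcal T^\circ}|\Delta_eb|. \tag{10}$$

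*Proof.* Take expectations of coordinate $j$ in (8) and let $k\to\infty$. Lemmas III.3 and IV.1 give
$$-\sum_{A\not\ni j}J(A)^+\le\beta F(b/\beta)-b_j\le\sum_{A\ni j}J(A)^+ .$$
Each partition $\{A,A^c\}$ occurs once in each sum. By the tree interpretation of $J$, both sums are at most $\mathbb E\sum_{e\in\mathcal T}|\Delta_eb|$. Averaging over $j$ proves (9).

Now modify $n^\uparrow$: at a step with $A^c=\{i\}$, subtract $\mathbf 1_i$ instead of adding $\mathbf 1_A$. This is a downward move made as $\ell_i^-$ crosses zero, so the result is still an upper barrier. Its coordinate $j$ is unaffected by the partitions $\{\{i\},\{i\}^c\}$ with $i\ne j$. The partition with $i=j$ contributes the rate $J(\{j\})^+-J(\{j\}^c)^+=J(\{j\})$. By (6) and (7),
$$F_\infty(b)\le b_j+J(\{j\})+\sum_{A\ni j,\ 2\le|A|\le N-2}J(A)^+ .$$

Let $\rho$ be the vertex of $\mathcal T^\circ$ nearest to $j$, so that $b_j+J(\{j\})=\mathbb Eb_\rho$. The edges of $\mathcal T^\circ$ are the edges of $\mathcal T$ with at least two vertices on each side. Orient them away from $\rho$. Jensen's inequality gives
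$$F_\infty(b)\le\mathbb E\Big[b_\rho+\sum_{(i\to l)\in\mathcal T^\circ}(b_l-b_i)^+\Big].$$
Every vertex of $\mathcal T^\circ$ except $\rho$ has one incoming edge, so
$$b_\rho+\frac12\sum_{(i\to l)\in\mathcal T^\circ}(b_l-b_i)=\sum_{i\in\mathcal T^\circ}\big(1-\tfrac12\deg_{\mathcal T^\circ}i\big)b_i .$$
Using $z^+=(z+|z|)/2$ gives the upper bound in (10). The lower bound follows from $F(-\epsilon)=-F(\epsilon)$, which holds because $S$ is odd away from ties. ∎

By (2), (4) and (9), the tracking error satisfies
$$\limsup_{t\to\infty}|c_\beta(t)-x^*(t)|\le\frac{N-1}{\tau}\limsup_{t\to\infty}\operatorname{osc}b(t),$$
whatever the gain and the stiffnesses. By dominated convergence, $c_\beta$ tends locally uniformly, as $\beta\to\infty$, to the solution of $\dot c_\infty=-\tau c_\infty+F_\infty(b(t))$ with the same initial value.

**Corollary IV.4.** *Suppose that $N=3$ or that $G$ is a star. Then $F_\infty(b)=\sum_i\pi_ib_i$, and $c_\infty(t)$ exponentially approaches*
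$$\arg\min_c\ \sum_i\pi_if_i(c+p_i,t).$$
*For a star, $\pi$ is concentrated at the hub. For $N=3$,*
$$(\pi_1,\pi_2,\pi_3)=\frac{(w_{12}w_{13},\ w_{12}w_{23},\ w_{13}w_{23})}{w_{12}w_{13}+w_{12}w_{23}+w_{13}w_{23}} .$$
*Thus, for three agents, $c_\infty$ tracks $x^*$ for all costs if and only if the three stiffnesses are equal.*

*Proof.* Here $\mathcal T^\circ$ is a single vertex, so the right side of (10) vanishes. The displayed minimizer is $\sum_i\pi_i(r_i-p_i)$, and by (2) it solves the differential equation for $c_\infty$. ∎

For constant costs, $c_\infty(t)\to F_\infty(r-p)$. The swarm can therefore minimize a fixed weighted sum of the costs only if $F_\infty$ is linear.

**Theorem IV.5.** *Let $G$ be a tree with arbitrary positive weights. Then $F_\infty$ is linear if and only if $G$ is a star.*

*Proof.* Stars are covered by Corollary IV.4. Any other tree has adjacent non-leaf vertices $o,v$ such that the remaining neighbors of $v$ form a set $\Lambda$ of leaves. Put $B=\Lambda\cup\{v\}$. Let $b'$ be supported on $\Lambda$, with positive, rationally independent entries there. By (10), $F_\infty(b')=0$. It therefore suffices to prove
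$$F_\infty(\mathbf 1_B)>0,\qquad\limsup_{\lambda\to\infty}F_\infty(\mathbf 1_B+\lambda b')\le0. \tag{11}$$

When $G_n=G$, put $\gamma_{ij}=(a+n)_i-(a+n)_j+1$ for adjacent $i,j$. Then
$$\gamma_{ij}+\gamma_{ji}=2,\qquad \ell_i^+=\sum_jw_{ij}\gamma_{ij},\qquad \ell_i^-=-\sum_jw_{ij}\gamma_{ji}.$$
A move at $i$ from such a state can be repeated once, since after it $\ell_i^+=\ell_i^-$. This *double move* restores $G_n=G$.

The initial minimizer has $G_n=G$, and its values $\gamma_{ij}$, one for each edge, are independent and uniform on $(0,2)$. Root $G[B^c]$ at $o$, and set
$$H_i=\sum_{j\text{ child of }i}w_{ij}\gamma_{ij}\quad(i\notin B),\qquad H'=\sum_{l\in\Lambda}w_{lv}\gamma_{lv}.$$
Then $\ell_o^+=w_{ov}\gamma_{ov}+H_o$ and $\ell_v^-=-w_{ov}\gamma_{ov}-H'$.

First let $b=\mathbf 1_B$. Between moves, $\gamma_{ov}$ decreases at unit rate and the values on other edges are constant. Consider the event that $H_o<H'$ and that $H_j<w_{ij}\gamma_{ij}$ whenever $j$ is a child of $i$. It has positive probability, as it holds when the $\gamma_{ij}$ are small and decrease rapidly with depth.

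On this event, the state is stable until $\ell_o^+$ crosses zero. A double upward move at $o$ gives each child $j$ the value $\ell_j^+=H_j-w_{oj}\gamma_{oj}<0$, in terms of the old values. Continuing down the tree raises all of $B^c$ by two and restores its internal values. This repeats every two time units, giving a lower barrier whose coordinate $o$ grows at unit rate. Off the event, the barrier $n^\downarrow$ has constant coordinate $o$. By (7), the first inequality in (11) holds.

Now let $b=\mathbf 1_B+\lambda b'$ and fix $\delta\in(0,1)$. Make double downward moves in $B$ whenever they are available, and no other moves. The moves at the leaves keep $(\gamma_{lv})_{l\in\Lambda}$ in $[0,2)^\Lambda$, where it follows a minimal linear flow with velocity $\lambda b'$. For large $\lambda$, Kronecker's theorem shows that this flow enters $\{H'<w_{ov}\delta/2\}$ in every time interval of length $\delta/2$. Hence $\ell_v^-$ becomes positive after $\gamma_{ov}$ passes $0$ and before it reaches $-\delta$. Then $v$ and its leaves move down by two, which increases $\gamma_{ov}$ by two.

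If $H_o>w_{ov}\delta$, this path is an upper barrier with constant coordinate $o$. Otherwise, the modified barrier from the proof of Theorem IV.3 gives $n_o(T)\le T+C$. Thus $F_\infty(b)\le\mathbb P(H_o\le w_{ov}\delta)$ for large $\lambda$. Since $o$ has a child, this probability tends to zero with $\delta$. ∎

## V. Examples and Discussion

Take three agents with sensing radius $R=3/2$ and formation $p=(-1,0,1)$, so that $G$ is a path. Let $\tau=1$, $x(0)=p$, and
$$f_i(x)=(x-r_i)^2,\qquad r=(\sqrt2-1,\ 0,\ \sqrt3+1).$$
Then $b=(\sqrt2,0,\sqrt3)$, and $b/\beta$ is nonresonant for every rational $\beta$. By (9), $|\phi_i|<5$ along the limiting motion, so the gain condition of [1] holds for $\beta\ge5$. Nevertheless, along rational gains,
$$\lim_{\beta\to\infty}\lim_{t\to\infty}\lim_{h\to0}\bar x^h(t)=0,\qquad\text{whereas}\qquad x^*=\frac{\sqrt2+\sqrt3}{3}\approx1.05 .$$
The swarm settles at the minimizer of the middle agent.

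For a chain of any length, (10) reads
$$\Big|F_\infty(b)-\frac{b_2+b_{N-1}}2\Big|\le\frac12\sum_{i=2}^{N-2}|b_{i+1}-b_i| .$$
This range does not involve the end agents, although they can move $x^*$ arbitrarily far. More generally, a leaf of $G$ never belongs to $\mathcal T^\circ$. So on every graph with a leaf, the high-gain limit is biased for an open set of costs.

The results extend to $\mathbb R^m$ in two ways. First, if the initial positions and local minimizers lie on a coordinate axis, the motion stays on it. The example above therefore applies in every dimension. Second, for displacement potentials $\frac12w_{ij}\|x_i-x_j-p_i+p_j\|^2$ on any connected graph, the coordinates decouple. All our results then hold coordinatewise, since the proof of Theorem III.4 uses the form of $W$ only through translation invariance and Assumption III.1. Our proofs do not cover non-collinear swarms with distance potentials, where the order property of Lemma III.2 is unavailable.

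The bias comes from taking the sign after summing the forces. It does not arise in the double-integrator algorithm of [1], whose signs are taken edge by edge and do cancel. For single integrators in continuous time, one can set $\beta=0$ and $\alpha>0$. Then $\bar x-x^*$ decays like $e^{-\tau t}$, while $\dot W\le\|\phi-\bar\phi\mathbf 1\|_2^2/(4\alpha)$ keeps $W$ finite on bounded time intervals.

## VI. Conclusions

For agents on a line with nonresonant costs, fast sampling of the signum swarm algorithm selects the motion (4). Its tracking error is bounded independently of the gain but in general does not vanish as the gain grows. We found the high-gain objective exactly for three agents and for stars, and showed that on other trees it is no fixed weighted sum of the costs. It remains open whether any graph with more than three vertices is unbiased at high gain, and what sampling selects for non-collinear swarms with distance potentials.
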